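# A Short Proof of the Error Bound for Sobolev Training in RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of ul Abdeen, Jia, Kekatos and Jin bounds the error of kernel ridge regression with gradient data. We prove its Sobolev-norm estimate, with half the right-hand side, from one projection and one scalar Chernoff bound. The population minimizer is projected onto the cells of a cover, and the projection that shares a cell with the estimator has a small empirical objective. The $L^2$ statement is false as printed, as two examples show. We recover it, with its constants, whenever the steps assumed in the original proof are valid. We also find the exact range of gradient weights for which it needs no Poincaré inequality, and we improve the learning rate.

**Keywords:** Sobolev training, kernel ridge regression, metric projection, learning rate.

## 1. INTRODUCTION

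When derivatives of a target function are observed along with its values, a predictor can be fitted to both. Czarnecki et al. (2017) call this *Sobolev training*. In a reproducing kernel Hilbert space (RKHS), Shi et al. (2010) analyzed it with sampling and integral operators, and Sheng et al. (2018) with convex analysis. Our subject is Theorem 1 of ul Abdeen et al. (2023), cited below as AJKJ. It gives an explicit high-probability bound for every sample size, and the target need not lie in the RKHS.

The proof in AJKJ follows Wu et al. (2006) and splits the sample error in two. One part needs Bernstein's inequality. The other needs a ratio-type uniform deviation inequality, a cover of the loss class, and an estimate for the root of an auxiliary equation. Other approaches give different statements. The elementary analysis of Mourtada and Rosasco (2022) holds in expectation for a well-specified model. Brogat-Motte et al. (2026) obtain fast rates with derivative data from operator concentration, for a target in the RKHS and a regularization parameter above a threshold.

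This paper makes three contributions:

(1) We give a self-contained proof of the Sobolev-norm estimate. It keeps a finite cover and a union bound, and replaces the remaining machinery by two lemmas of a few lines each.

(2) We show that the printed theorem needs two corrections, and prove it once they are made.

(3) The same lemmas replace the capacity exponent $s$ by $s/2$ in the learning rate.

Our probabilistic step is classical. Exponential bounds for excess losses over a finite set go back at least to Barron (1991), and variance bounds from convexity to Lee et al. (1998). The closest arguments are the covering analyses of Mehta (2017) and Yang et al. (2018) for exp-concave losses in finite dimension. Huang et al. (2008) make discretization cheap by choosing representatives at random. We choose them by projection (Lemma 1), a step we have not seen elsewhere.

Section 2 fixes the setting, Section 3 gives the results and the argument, Section 4 gives the counterexamples, and Section 5 concludes. The constants are checked in the Appendix.

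## 2. PROBLEM SETTING AND PRELIMINARIES

Let $X\subset\mathbb R^d$ be compact and convex, with diameter $\tau>0$. The sample $z=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a probability measure $\rho$ on $X\times Y$, where $Y\subset\mathbb R^{d+1}$. A label $y=(y^0,\tilde y)$ consists of a value and a gradient. Write $F_\rho=(f_\rho,\tilde f_\rho)$ for its conditional mean given $x$, $E$ for expectation under $\rho$, and $E_z$ for the sample mean. The norm $\|\cdot\|_\rho$ is the $L^2$ norm for the marginal $\rho_X$.

Let $K\in C^2(X\times X)$ be a Mercer kernel, and let $\mathcal H_K$ be its RKHS. As in Assumption 2 of AJKJ, $\kappa>0$ satisfies
$$\|f\|_*:=\kappa^{-1}\max_{0\le\alpha\le d}\ \sup_{x\in X}|\partial_\alpha f(x)|\le\|f\|_K\qquad(f\in\mathcal H_K),$$
where $\partial_0f=f$. Put $\mathcal B_R=\{f:\|f\|_K\le R\}$.

Fix $\beta\ge0$ and $\lambda>0$. On $\mathbb R^{d+1}$ let $|y|_\beta^2=(y^0)^2+\beta\|\tilde y\|_2^2$, with associated bilinear form $\langle\cdot,\cdot\rangle_\beta$. Set $\bar f=(f,\nabla f)$ and $\ell_f(x,y)=|\bar f(x)-y|_\beta^2$. The estimator $f_z$ and its population version $f_\lambda$ are the minimizers over $\mathcal H_K$ of
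$$J_z(f)=E_z\ell_f+\lambda\|f\|_K^2,\qquad J(f)=E\ell_f+\lambda\|f\|_K^2 .$$
The Sobolev error and the regularization error are
$$\mathcal E(f)=E|\bar f-F_\rho|_\beta^2=\|f-f_\rho\|_\rho^2+\beta\|\nabla f-\tilde f_\rho\|_\rho^2,\qquad D(\lambda)=\mathcal E(f_\lambda)+\lambda\|f_\lambda\|_K^2 .$$
Since $E\ell_f-\mathcal E(f)$ does not depend on $f$,
$$\mathcal E(f)\le D(\lambda)+J(f)-J(f_\lambda).\tag{1}$$
Both objectives are quadratic, so expanding them about their minimizers gives
$$\begin{aligned}J_z(f)-J_z(f_z)&=E_z|\bar f-\bar f_z|_\beta^2+\lambda\|f-f_z\|_K^2,\\ J(f)-J(f_\lambda)&=E|\bar f-\bar f_\lambda|_\beta^2+\lambda\|f-f_\lambda\|_K^2.\end{aligned}\tag{2}$$

We use one fact from probability. If $\xi(x,y)$ is bounded, $\theta>0$ and $\theta\xi\le1$, then with confidence $1-\delta$,
$$E_z\xi-E\xi\le\frac34\,\theta E\xi^2+\frac{\log(1/\delta)}{n\theta}.\tag{3}$$
Indeed, $e^t\le1+t+\frac34t^2$ for $t\le1$, so $Ee^{\theta\xi}\le\exp(\theta E\xi+\frac34\theta^2E\xi^2)$. Markov's inequality applied to $e^{n\theta E_z\xi}$ gives (3).

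**Definition 1.** *$\mathcal N(\mathcal B_R,\eta)$ is the least number of closed $\|\cdot\|_*$-balls of radius $\eta$ that cover $\mathcal B_R$.*

**Remark 1.** AJKJ do not name the metric in their definition. Their estimate (B.9) needs uniform control of values and first derivatives, which they obtain from $\|\cdot\|_K$. Covering in the weaker norm $\|\cdot\|_*$ asks less.

## 3. MAIN RESULTS

The following assumptions of AJKJ are in force throughout.

**Assumption 1.** *There are $M,B>0$ such that $|y^0|\le M$ and $\tilde y\in[-B,B]^d$ almost surely.*

**Assumption 2.** *There are $c_s>0$ and $s\ge0$ such that $\log\mathcal N(\mathcal B_R,\eta)\le c_s(R/\eta)^s$ for all $R,\eta>0$.*

With $q=\sqrt{1+d\beta}$ and $m=\sqrt{M^2+d\beta B^2}$, we have
$$|y|_\beta\le m,\qquad |F_\rho|_\beta\le m,\qquad|\bar f|_\beta\le q\kappa\|f\|_*.\tag{4}$$

### 3.1 Error bounds and learning rates

Let $0<\delta<1$. As in Appendix B.3 of AJKJ, take $0<\lambda\le1$ and $R=M/\sqrt\lambda$. Define
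$$v=\max\left\{\frac{55}n\log\frac2\delta,\ \Big(\frac{55c_s\kappa^s}n\Big)^{\frac1{1+s}}\right\},\qquad\omega=\frac{\tau^2}{\tau^2+\pi^2\beta},$$
$$\Gamma=\frac{4M^2}\lambda(\kappa+3)^2q^2v+\frac{22\kappa^2q^2D(\lambda)\log\frac2\delta}{3n\lambda}+2D(\lambda)+\frac{66m^2\log\frac2\delta}n .$$
Here $v$ is their $v^*(n,\delta/2)$, as defined after their (B.14). Their theorem assumes $D(\lambda)\le\lambda^\gamma$ with $0<\gamma\le1$. It asserts that, with confidence $1-\delta$, $f_z\in\mathcal B_R$ implies
$$\|f_z-f_\rho\|_\rho^2\le\omega\Gamma.\tag{5}$$
Nearly all of their proof is devoted to the estimate $\mathcal E(f_z)\le\Gamma$, their (B.18). We prove a stronger one, with no hypothesis on $D(\lambda)$.

**Theorem 1.** *Suppose $d\beta B^2\le3M^2$. Then $f_z\in\mathcal B_R$ almost surely, and with confidence $1-\delta$,*
$$\mathcal E(f_z)\le D(\lambda)+\frac{2M^2}\lambda(\kappa+3)^2(1+d\beta)\,v\le\frac\Gamma2.\tag{6}$$

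**Proof.** See Section 3.2 and Appendix A.1. □

**Corollary 1.** *On the event (6), the following hold.*

*(i) If $\pi^2\beta\le\tau^2$, then (5) holds.*

*(ii) For every $\beta$, (5) holds if $\|f_z-f_\rho\|_\rho\le\frac\tau\pi\|\nabla f_z-\tilde f_\rho\|_\rho$.*

*(iii) For every $\beta$, if $\rho_X$ has a log-concave density, $f_\rho$ is Lipschitz and $\tilde f_\rho=\nabla f_\rho$, then $\min_{c\in\mathbb R}\|f_z-f_\rho-c\|_\rho^2\le\omega\Gamma$.*

**Remark 2.** The hypothesis in (ii) is step (B.19) of AJKJ, where $\tilde f_\rho=\nabla f_\rho$. They attribute it to the Poincaré inequality, which applies only to centered functions and suitable measures. This is the first correction. Section 4 shows that (5) can fail for every $\beta>\tau^2/\pi^2$, so the range in (i) is exact.

**Remark 3.** The condition $d\beta B^2\le3M^2$ is the second correction, and it can always be met by enlarging $M$. The proof in AJKJ invokes their Lemma 4, that $\|f_z\|_K\le R$, which holds for all kernels and data precisely under this condition (see (7)). Their step (B.7) also uses $B\le R$ without stating it. Section 4 shows that the two conditions cannot both be dropped. Either one suffices, by Theorem 1 and the following variant.

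**Proposition 1.** *Suppose $B\le R$ instead. With confidence $1-\delta$, $f_z\in\mathcal B_R$ implies $\mathcal E(f_z)\le\Gamma$, and hence parts (ii) and (iii) of Corollary 1.*

A coarser cover improves the rate.

**Corollary 2.** *For arbitrary $M,B$, with confidence $1-\delta$,*
$$\mathcal E(f_z)\le2D(\lambda)+\frac{24(1+c_s)(1+q\kappa)^2m^2}\lambda\Big(n^{-\frac2{2+s}}+\frac{\log(1/\delta)}n\Big).$$
*If $D(\lambda)\le\lambda^\gamma$, the choice $\lambda=n^{-1/((1+\gamma)(1+s/2))}$ gives the rate $\mathcal O\big(n^{-\gamma/((1+\gamma)(1+s/2))}\big)$.*

**Remark 4.** The rate in AJKJ has $1+s$ in place of $1+s/2$. Both give $\mathcal O(n^{-1/2+\epsilon})$ when $\gamma=1$ and $s$ is small. We do not claim optimality; faster rates for value data are known from longer arguments (Wu et al., 2006; Caponnetto and De Vito, 2007).

### 3.2 Proof framework

The derivative of $t\mapsto J_z(tf_z)$ vanishes at $t=1$, so
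$$\lambda\|f_z\|_K^2=E_z\langle\bar f_z,y-\bar f_z\rangle_\beta\le\frac{m^2}4,\qquad\text{and likewise}\qquad\lambda\|f_\lambda\|_K^2\le\frac{m^2}4.\tag{7}$$
The first bound is attained when $n=1$, $|y_1|_\beta=m$, and $\mathcal H_K$ is spanned by a unit vector $\phi$ with $\bar\phi(x_1)=\sqrt\lambda\,y_1/m$.

In this subsection $R,\eta>0$ are arbitrary. Cover $\mathcal B_R$ by $N=\mathcal N(\mathcal B_R,\eta)$ balls, and let $C_1,\dots,C_N$ be their intersections with $\mathcal B_R$. These cells are nonempty, closed and convex in $\mathcal H_K$. Define
$$u_j=\text{the point of }C_j\text{ nearest to }f_\lambda\text{ in }\|\cdot\|_K .$$
The points $u_j$ do not depend on the sample. By (4), any $f,g$ in the same cell satisfy $|\bar f-\bar g|_\beta\le\Delta:=2q\kappa\eta$ on $X$.

**Lemma 1.** *If $f_z\in C_j$, then $J_z(u_j)\le J_z(f_\lambda)+\Delta^2$.*

**Proof.** Projection onto $C_j$ is nonexpansive, fixes $f_z$, and sends $f_\lambda$ to $u_j$. Hence $\|u_j-f_z\|_K\le\|f_\lambda-f_z\|_K$. Using (2) twice,
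$$J_z(u_j)-J_z(f_z)\le\Delta^2+\lambda\|f_\lambda-f_z\|_K^2\le\Delta^2+J_z(f_\lambda)-J_z(f_z).\qquad\square$$

A fixed function with a large population objective is unlikely to do this well on the sample.

**Lemma 2.** *Suppose $f_\lambda\in\mathcal B_R$, and put $b=q\kappa R+m$. For each fixed $u\in\mathcal B_R$, with confidence $1-\delta$,*
$$J(u)-J(f_\lambda)\le2\big(J_z(u)-J_z(f_\lambda)\big)+\frac{12b^2}n\log\frac1\delta .$$

**Proof.** Let $Q=J(u)-J(f_\lambda)$, $Q_z=J_z(u)-J_z(f_\lambda)$ and $\xi=\ell_{f_\lambda}-\ell_u$. Both residuals have length at most $b$, so $\xi\le b^2$ and $|\xi|\le2b|\bar u-\bar f_\lambda|_\beta$. By (2), $E\xi^2\le4b^2Q$. Now (3) with $\theta=1/(6b^2)$ gives
$$Q-Q_z=E_z\xi-E\xi\le\frac Q2+\frac{6b^2}n\log\frac1\delta.\qquad\square$$

Suppose $f_\lambda\in\mathcal B_R$. Apply Lemma 2 to each $u_j$ at level $\delta/N$, and then use Lemma 1 and (1). With confidence $1-\delta$, whenever $f_z\in\mathcal B_R$, the representative $u$ of its cell satisfies
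$$\sup_X|\bar f_z-\bar u|_\beta\le\Delta,\qquad\mathcal E(u)\le D(\lambda)+2\Delta^2+\frac{12b^2}n\log\frac N\delta.\tag{8}$$
Theorem 1 and Corollary 2 are (8) for two choices of $R$ and $\eta$.

## 4. COUNTEREXAMPLES

In both examples $\rho_X$ is uniform, $Y$ is the set of labels that occur, and $\tilde f_\rho=\nabla f_\rho$. The kernel is smooth and $\mathcal H_K$ is finite-dimensional, so Assumption 2 holds with $s=1$, even in the norm $\|\cdot\|_K$. Also $D(\lambda)\le\lambda$ for all $\lambda$.

**1. Effect of the gradient weight:** Suppose $\pi^2\beta>\tau^2$, so that $2\omega<1$, and fix $\lambda\in(0,1]$. Take $K\equiv\kappa^2$, $y\equiv(\kappa,0)$, $M=\kappa$, and $B$ so small that both conditions of Remark 3 hold. The RKHS consists of the constants, with $\|c\|_K=|c|/\kappa$, and
$$J_z(c)=J(c)=(\kappa-c)^2+\lambda c^2/\kappa^2 .$$
With $a=\lambda/(\lambda+\kappa^2)$, minimization gives
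$$f_z=\kappa(1-a),\qquad\|f_z-f_\rho\|_\rho^2=\kappa^2a^2,\qquad D(\lambda)=\kappa^2a .$$
Choose $\kappa$ so small that $a>2\omega$. As $n\to\infty$, $\omega\Gamma\to2\omega\kappa^2a<\kappa^2a^2$. Thus (5) fails for every sample once $n$ is large, although $f_z\in\mathcal B_R$.

**2. Effect of the size of the gradient labels:** Let $d=\beta=B=1$, $\delta=1/2$ and $X=[0,L]$, with $L\ge4$ an integer. Let $y^0=0$, and let $\tilde y$ be a fair sign independent of $x$. Then $F_\rho=0$, $D\equiv0$, and every $M>0$ is admissible.

Fix a smooth $\phi$ supported in $(0,1)$, scaled so that $p_0=\int\phi^2$ and $p_1=\int(\phi')^2$ sum to one. Let the translates $\phi_j=\phi(\cdot-j)$, $0\le j<L$, be an orthonormal basis of $\mathcal H_K$. Take $\lambda=1/n$ and $M=A/n$, so that $nR^2=A^2$. The supports are disjoint, so the coefficients of $f_z$ are
$$a_j=\frac{E_z[\tilde y\,\phi_j']}{E_z[\phi_j^2+(\phi_j')^2]+\lambda}.$$
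By the law of large numbers and the central limit theorem, the variables $\sqrt n\,a_j$ converge jointly in law to independent $N(0,Lp_1)$ variables. Therefore, in law,
$$n\|f_z\|_K^2\to Lp_1\chi_L^2,\qquad n\|f_z-f_\rho\|_\rho^2\to p_0p_1\chi_L^2 ,$$
whereas $n\Gamma\to66\log4$. Take $L$ large, then $A$ large, then $n$ large. With probability above $3/4$, we have both $f_z\in\mathcal B_R$ and $\|f_z-f_\rho\|_\rho^2>\Gamma$. So (5) fails here even without the factor $\omega$.

## 5. CONCLUSION AND FUTURE WORK

Representing each cell of a cover by the projection of $f_\lambda$ reduces the error analysis of Sobolev training to a Chernoff bound for finitely many fixed functions. The argument uses only that $f\mapsto\bar f(x)$ is linear and bounded, so it extends to other linear observations. It would be useful to know whether it can be localized around $f_\lambda$ to reach optimal rates with a single cover.

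## Appendix A. REMAINING PROOFS

### A.1 Proof of Theorem 1

The hypothesis says that $m\le2M$, so (7) puts $f_z$ and $f_\lambda$ in $\mathcal B_R$. Let $w=qR$. Then $w\ge M$ and $b\le(\kappa+2)w$. By (4), $|\bar f-F_\rho|_\beta\le b$ for $f\in\mathcal B_R$. In particular $\mathcal E(f_z)\le b^2$, which proves (6) if $v>1/2$.

If $v\le1/2$, take $\eta=Rv/\kappa$. By the definition of $v$,
$$\Delta=2wv,\qquad\Delta^2\le2w^2v,\qquad\log\frac{2N}\delta\le c_s\Big(\frac\kappa v\Big)^s+\log\frac2\delta\le\frac{2nv}{55}.\tag{A.1}$$
On the event (8), it follows that
$$\mathcal E(f_z)\le\mathcal E(u)+2b\Delta\le D(\lambda)+(4w^2+b^2+4bw)v\le D(\lambda)+(\kappa+4)^2w^2v .$$
Since $(\kappa+4)^2\le2(\kappa+3)^2$, this gives (6). □

### A.2 Proofs of the corollaries

In Corollary 1(i), $\omega\ge1/2$, so $\|f_z-f_\rho\|_\rho^2\le\mathcal E(f_z)\le\Gamma/2\le\omega\Gamma$. In (ii), the hypothesis gives $\mathcal E(f_z)\ge(1+\pi^2\beta/\tau^2)\|f_z-f_\rho\|_\rho^2$, and this factor equals $1/\omega$.

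Part (iii) follows in the same way from the weighted form of the inequality of Payne and Weinberger (1960); see Ferone et al. (2012, Theorem 1.1). It states that, for a log-concave density on a convex set of diameter $\tau$, every Lipschitz $g$ satisfies $\min_c\|g-c\|_\rho\le\frac\tau\pi\|\nabla g\|_\rho$. Apply it to $g=f_z-f_\rho$.

For Corollary 2, use (8) with $R=m/\sqrt\lambda$ and $\eta=Rn^{-1/(2+s)}$. By (7), $f_z,f_\lambda\in\mathcal B_R$. Moreover
$$b\le(1+q\kappa)R,\qquad\Delta^2=4q^2\kappa^2R^2n^{-\frac2{2+s}},\qquad\frac{\log N}n\le c_sn^{-\frac2{2+s}} .$$
Substitute these into $\mathcal E(f_z)\le2\mathcal E(u)+2\Delta^2$. □

### A.3 Proof of Proposition 1

Here $m\le w=qR$, so $b\le(\kappa+1)w$. If $D(\lambda)\le M^2$, then $f_\lambda\in\mathcal B_R$, and the argument of A.1 applies to every sample with $f_z\in\mathcal B_R$. To cover larger $D(\lambda)$ as well, we keep Lemma 1 and apply (3) to the two losses separately. As before, we may assume $v\le1/2$ and (A.1).

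For fixed $f$, put $c_f=(q\kappa\|f\|_K+3m)^2$ and
$$g_f=\ell_f-|F_\rho-y|_\beta^2=\langle\bar f-F_\rho,\ \bar f+F_\rho-2y\rangle_\beta .$$
Then $Eg_f=\mathcal E(f)$, $|g_f|\le c_f$ and $Eg_f^2\le c_f\mathcal E(f)$. Use (3) with $\theta=4/(9c_f)$, so that its variance term is at most $\mathcal E(f)/3$. Apply it to $g_{f_\lambda}$ at level $\delta/2$ and to each $-g_{u_j}$ at level $\delta/(2N)$.

For the representative $u$ of the cell of $f_z$, Lemma 1 gives $E_zg_u\le E_zg_{f_\lambda}+\lambda\|f_\lambda\|_K^2+\Delta^2$. Hence
$$\mathcal E(f_z)\le\mathcal E(u)+2b\Delta\le2D(\lambda)+\frac{27c_{f_\lambda}}{8n}\log\frac2\delta+\Big[\frac{27c_u}{8n}\log\frac{2N}\delta+\frac32\Delta^2+2b\Delta\Big].$$
Since $c_{f_\lambda}\le2q^2\kappa^2D(\lambda)/\lambda+18m^2$, the middle term is at most the sum of the second and fourth terms of $\Gamma$. Since $c_u\le(\kappa+3)^2w^2$, (A.1) bounds the bracket by
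$$\big[(\kappa+3)^2+3+4(\kappa+1)\big]w^2v\le4(\kappa+3)^2w^2v,$$
which is the first term of $\Gamma$. Thus $\mathcal E(f_z)\le\Gamma$, and this is all that the proofs of Corollary 1(ii) and (iii) use. □
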